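# The Measurement Cost of Lipschitz Denoisers in Plug-in Estimation: A Dimension-Free Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate message passing (AMP) and vector AMP (VAMP) recover a signal from linear measurements by repeatedly calling a denoiser. Their analysis with non-separable denoisers assumes a Lipschitz constant that does not grow with the dimension, a property the optimal denoiser need not have. This work asks how many measurements a Lipschitz bound $L$ costs for an arbitrary prior. For VAMP, every $L>1$ costs nothing, but at $L=1$ the noiseless state evolution threshold can jump from almost $0$ to $1$. For AMP, the cost is at most the factor $2L\log\frac{L}{L-1}-1$, which is within $1$ of the worst case. With $L=1$, both thresholds are at most $1-e^{-2H}$ for every source of entropy $H$ per component, and this is sharp. These results rest on a bound for the error of the best $L$-Lipschitz denoiser by an explicit average of the MMSE curve. For $L\le1$, that average is the exact worst case.

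## 1 Introduction

Consider recovering $x^0\in\mathbb R^N$ from
$$y=\mathbf Ax^0+w\in\mathbb R^M,\qquad \delta=M/N<1 .$$
AMP [1] and VAMP [2,3] reduce this task to a sequence of denoising problems
$$r=x^0+\mathcal N(0,\mathbf I/\gamma). \tag{1}$$
Prior knowledge enters only through the denoiser $g(r)$, which can be designed separately and plugged in [4]. For non-separable $g$, the error of the iterates is predicted by a scalar *state evolution* (SE). This was shown for AMP by Berthier, Montanari and Nguyen [5], and for VAMP by Fletcher, Rangan, Sarkar and Schniter [6].

Both analyses require $g$ to be Lipschitz uniformly in $N$. Similar constraints are imposed on trained denoisers to ensure convergence [7]. The minimum mean squared error (MMSE) denoiser, which [6] approximates in its lifted bilinear experiments, carries no such guarantee. For a prior supported in a ball of radius $R$, the general bound on its Lipschitz constant is $\gamma R^2$ (see, e.g., [8]), and $R^2$ is typically of order $N$. It is therefore natural to ask what the assumption gives up.

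The closest earlier work concerns convex penalties, whose proximal maps have $L=1$. Celentano and Montanari [9] proved lower bounds for permutation-symmetric penalties and Gaussian $\mathbf A$. Tan, Yang and Rush [10] treated separable penalties and right-rotationally invariant $\mathbf A$. Both find a gap to Bayes-optimal message passing when the smoothed scalar prior is not log-concave. They do not bound the gap for general dependent priors or consider other values of $L$.

The main contribution of this work is a bound on that gap for every prior, dimension and $L$, together with the recovery thresholds it implies. The denoisers are built by optimal transport. We prove that they exist and make no claim that they can be computed efficiently. All proofs are in the Appendices, and logarithms are natural.

## 2 Review of the State Evolution

Let $\mathbb E\|x^0\|^2<\infty$. For a Lipschitz denoiser $g$ and the channel (1), define the error and sensitivity functions
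$$\mathcal E(g,\gamma)=\tfrac1N\mathbb E\|g(r)-x^0\|^2,\qquad \alpha(g,\gamma)=\tfrac1N\mathbb E\operatorname{tr}\nabla g(r).$$
When $w=0$ and $\mathbf A$ has rank $\delta N$, one iteration changes the effective noise variance $\tau=1/\gamma$ to
$$\tau^+_{\rm AMP}=\frac{\mathcal E}{\delta},\qquad \tau^+_{\rm VAMP}=\frac{1-\delta}{\delta}\cdot\frac{\mathcal E-\alpha^2\tau}{(1-\alpha)^2}. \tag{2}$$
VAMP requires $0<\alpha<1$. A different denoiser may be used in each iteration.

These recursions describe the algorithms under the convergence assumptions of [5,6], for example when the signal consists of many i.i.d. groups. Our results concern the recursions themselves and hold for each $N$.

## 3 Lipschitz Denoisers for an Arbitrary Prior

Let $\mathrm{mse}_L(\gamma)$ be the infimum of $\mathcal E(g,\gamma)$ over $L$-Lipschitz maps, and let $\mathrm{mmse}(\gamma)$ be the infimum over all measurable maps. Write $v=\mathrm{mmse}(0)$ for the variance per component and $\mathcal I(\gamma)=\frac1NI(x^0;r)$.

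**Definition 1.** The class $\mathcal G_L$ consists of the $L$-Lipschitz maps that are gradients of convex functions. In particular, $\mathcal G_1$ is the class of proximal maps of convex penalties.

**Definition 2.** With $t=1-1/L$ and $\rho_+=\max(\rho,0)$, let
$$B_L(\gamma)=2L^2\int_t^1(\rho-t)\,\mathrm{mmse}(\rho_+^2\gamma)\,d\rho\qquad(L>0),$$
$$\overline B_L(\gamma)=L\int_t^1(2\rho-t)\,\mathrm{mmse}(\rho^2\gamma)\,d\rho\qquad(L\ge1).$$

Both weights integrate to one. By the I-MMSE relation [11], $B_1=\overline B_1=2\mathcal I(\gamma)/\gamma$.

**Theorem 1.** Let $x^0$ have finite variance and let $\gamma>0$.

(a) Some $g\in\mathcal G_1$ satisfies $\gamma\,\mathcal E(g,\gamma)\le1-e^{-2\mathcal I(\gamma)}$.

(b) For every $L\ge1$, some $g\in\mathcal G_L$ satisfies $\mathcal E(g,\gamma)\le\overline B_L(\gamma)$.

(c) If $L\le1$, or if $x^0$ has independent components, some $g\in\mathcal G_L$ satisfies $\mathcal E(g,\gamma)\le B_L(\gamma)$.

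*Proof.* See Appendix C.

For the MMSE denoiser, the inequality in (a) is Stam's inequality [12], with equality for i.i.d. Gaussian signals. Part (a) shows that a convex penalty already achieves it.

The bound $B_L$ cannot be improved for any shape of the MMSE curve. Let $\xi$ be a random variable with finitely many positive values, and put
$$F(\gamma)=\mathbb E[\xi^2;\ \gamma\xi^2\le1].$$
Up to a multiple, $F$ is an arbitrary nonincreasing step function of bounded support. Let $F_L$ be $B_L$ with $F$ in place of $\mathrm{mmse}$.

**Proposition 1.** Let the components of $x^0$ be i.i.d., equal to $\zeta\xi$ with probability $\kappa=e^{-\zeta^2/2}$ and to $0$ otherwise. Put $n=\kappa\zeta^2$. As $\zeta\to\infty$, for all $L,\gamma>0$,
$$\mathrm{mse}_L(\gamma)/n\to F_L(\gamma),\qquad B_L(\gamma)/n\to F_L(\gamma).$$
Also, $\mathrm{mmse}/n\to F$ at the continuity points of $F$.

The next two corollaries are proved with Proposition 1 in Appendix D. The first bounds the total loss over all noise levels.

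**Corollary 1.** For every prior and every $L\ge1$,
$$\int_0^\infty\big[\mathrm{mse}_L(\gamma)-\mathrm{mmse}(\gamma)\big]\frac{d\gamma}{\gamma}\le\frac vL .$$
The constant is optimal for $L=1$ and within a factor $3/2$ of optimal for all $L$.

The second applies when there is a plug-in denoiser but no prior.

**Corollary 2.** Let $R(x,\gamma)$ be the per-component error at the signal $x$ of any jointly measurable denoiser family $\tilde g(r,\gamma)$. For each $L\ge1$ and $\gamma>0$, there is one $g\in\mathcal G_L$ whose error at every $x\in\mathbb R^N$ is at most
$$L\int_t^1(2\rho-t)R(x,\rho^2\gamma)\,d\rho .$$

## 4 Recovery Thresholds

### 4.1 Definitions

For $L\ge1$, let $\delta_L^{\rm AMP}$ be the infimum of those $\delta\in(0,1)$ for which, at every $\tau>0$, some $L$-Lipschitz denoiser gives $\tau^+_{\rm AMP}<\tau$. If there is no such $\delta$, set it to $1$. Define $\delta_L^{\rm VAMP}$ in the same way. Above these thresholds, (2) can be driven to zero geometrically. As in [13],
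$$\delta^{\rm AMP}_L=\sup_{\gamma>0}\gamma\,\mathrm{mse}_L(\gamma).$$
The benchmark is the threshold of the MMSE denoiser,
$$\delta_\infty=\sup_{\gamma>0}\gamma\,\mathrm{mmse}(\gamma).$$
For $L>1$, put
$$\overline\Lambda(L)=2L\log\frac L{L-1}-1,\qquad \Lambda(L)=2L^2\log\frac L{L-1}-2L .$$

### 4.2 Thresholds of AMP and VAMP

**Theorem 2.** For every prior of finite variance and every $L\ge1$, we have $\delta_\infty\le\delta_L^{\rm VAMP}\le\delta_L^{\rm AMP}$. In addition:

(a) For $L>1$, $\delta_L^{\rm AMP}\le\overline\Lambda(L)\,\delta_\infty$. Over nondegenerate priors with independent components, the supremum of $\delta_L^{\rm AMP}/\delta_\infty$ is exactly $\Lambda(L)$.

(b) For $L>1$, $\delta_L^{\rm VAMP}=\delta_\infty$. If $\delta_\infty\le\delta_0<\delta<1$, the denoisers can be chosen with $\tau^+/\tau$ bounded away from $1$ and $\alpha$ bounded away from $0$ and $1$. These bounds depend only on $L,\delta_0,\delta$.

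(c) If $x^0$ is discrete with entropy at most $NH$, then $\delta_1^{\rm AMP}\le1-e^{-2H}$. For each $H>0$, no smaller constant is valid for all $N$, even as a bound on $\delta_\infty$.

(d) For every $\epsilon>0$, there is a bounded i.i.d. prior with $\delta_\infty<\epsilon$ and $\delta_1^{\rm VAMP}=1$.

*Proof.* See Appendix E.

The two algorithms differ because the VAMP recursion is unchanged when the denoiser is averaged with the identity. Averaging brings any finite Lipschitz constant close to one, but it also pushes $\alpha$ toward one. Theorem 1 keeps $1-\alpha$ bounded below as $N\to\infty$, as the analysis of [6] requires.

For AMP, the worst-case factor over all priors lies between $\Lambda$ and $\overline\Lambda$. Their difference is less than $1$, and both equal $2\log\frac1{L-1}+O(1)$ as $L\downarrow1$.

| $L$ | 1.01 | 1.1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\Lambda(L)$ | 7.40 | 3.60 | 1.55 | 1.16 | 1.07 |
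| $\overline\Lambda(L)$ | 8.32 | 4.28 | 1.77 | 1.23 | 1.11 |

**Stationary Sources.** For a stationary process on a finite alphabet, part (c) bounds the limiting threshold of convex penalties by $1-e^{-2H}$, where $H$ is the entropy rate. The positions of the letters play no role.

**Lifted Bilinear Signals.** Let $x^0=\mathrm{vec}(cb^{\mathsf T})$ as in [6], with $b\in\mathbb R^J$ and a $K$-sparse $c\in\mathbb R^P$. Suppose their entries come from an arbitrary alphabet of size $q$. Counting signals and applying (c) gives
$$N\delta_1^{\rm AMP}\le2K\log(eqP/K)+2J\log q .$$
So some convex penalty has a threshold that is additive in $K$ and $J$, although $x^0$ can have $KJ$ nonzero entries.

## 5 Conclusions

The uniform Lipschitz assumption does not restrict the noiseless threshold of VAMP, provided the constant exceeds one. Nonexpansive denoisers can lose everything, but their loss is controlled by the mutual information. The worst-case denoising error is determined exactly for $L\le1$ and for independent components. For dependent priors and $L>1$, the gap between $B_L$ and $\overline B_L$ remains open.

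# Supplementary Material

## A Preliminary Results

Put $X=\sqrt\gamma\,(x^0-\mathbb Ex^0)$. Centering and scaling the input and output of a denoiser in the same way preserves $\mathcal G_L$, so we may work with unit noise. Let $Z$ be independent of $X$, with standard Gaussian law $\nu$. Define
$$Y_\rho=\rho X+Z,\qquad Y=Y_1,\qquad m_\rho(y)=\mathbb E[X\mid Y_\rho=y],$$
$$e(\rho)=\mathbb E\|X-m_\rho(Y_\rho)\|^2=N\gamma\,\mathrm{mmse}(\rho^2\gamma),\qquad P=\mathbb E\|X\|^2=e(0).$$
Write $h$ for differential entropy, $D(W)$ for the relative entropy of the law of $W$ with respect to $\nu$, and $I(\rho)=I(X;Y_\rho)=h(Y_\rho)-h(Z)$. Then
$$I(\rho)=\int_0^\rho s\,e(s)\,ds,\qquad D(Y_\rho)=\tfrac12\rho^2P-I(\rho). \tag{3}$$
The first identity is the I-MMSE relation [11]. The second follows from the definitions.

For a finite convex $f$, let $T(y)=\operatorname{prox}_f(y)$ be the minimizer of $f(w)+\frac12\|w-y\|^2$. By Moreau's decomposition, $T$ and $\mathrm{Id}-T$ both lie in $\mathcal G_1$. Hence $\nabla T$ is almost everywhere symmetric, with eigenvalues in $[0,1]$. Stein's lemma gives $\mathbb E\langle T(Y),Z\rangle=\mathbb E\operatorname{tr}\nabla T(Y)$.

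**Lemma 1.** It suffices to prove Theorem 1 for finitely supported $X$.

*Proof.* Replace each component by its conditional expectation given a finite quantization of that component. This gives centered $X_j\to X$ in $L^2$, and it preserves independence of the components when present.

Bounded Lipschitz estimators approach the MMSE, and the error of each one is continuous under this convergence. Hence $\limsup_j e_j(\rho)\le e(\rho)$. Since $e_j\le P$, the reverse Fatou lemma gives the same inequality for each bound in Theorem 1.

The denoisers $g_j\in\mathcal G_L$ have bounded errors, so $g_j(0)$ is bounded. A subsequence converges locally uniformly to some $g\in\mathcal G_L$, and Fatou's lemma bounds the error of $g$. ∎

The next lemma uses the heat flow transport of Kim and Milman [14], in a different parametrization.

**Lemma 2.** Let $X$ be finitely supported and $0\le t<1$. The flow of $du/d\rho=m_\rho(u)$ carries the law of $Y_t$ to that of $Y_\rho$. Consequently, there is a coupling of $Y$ with a copy $W'$ of $Y_t$ such that
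$$\mathbb E\|W'-Y\|^2\le(1-t)\int_t^1\big(P-e(\rho)\big)\,d\rho .$$

*Proof.* The field $m_\rho$ is smooth and bounded, with bounded Jacobian $\rho\operatorname{Cov}(X\mid Y_\rho=\cdot)$. The density of $Y_\rho$ satisfies $\partial_\rho p_\rho+\operatorname{div}(p_\rho m_\rho)=0$, which proves the first claim. For the second, couple the two endpoints of the flow, and use Cauchy–Schwarz with $\mathbb E\|m_\rho(Y_\rho)\|^2=P-e(\rho)$. ∎

## B A General Transport Result

**Theorem 3.** Let $Y$ have law $e^\psi\nu$, with $\psi$ convex and $R$-Lipschitz. For every $c\ge0$, there is a convex $R$-Lipschitz $f$ such that, with $T=\operatorname{prox}_f$, the law of $W=T(Y)$ is proportional to $e^{cf}\nu$. Moreover:

(a) Every square-integrable $W'$ coupled with $Y$ satisfies
$$D(W)+\tfrac c2\mathbb E\|W-Y\|^2\le D(W')+\tfrac c2\mathbb E\|W'-Y\|^2 .$$

(b) $\mathbb E\log\det\nabla T(Y)\ge h(W)-h(Y)$.

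For $c=0$, the existence of $T$ is a case of Caffarelli's contraction theorem [15]. For $c>0$, part (a) identifies $W$ as one step of the Jordan–Kinderlehrer–Otto scheme [16]. Related Hessian bounds for that scheme appear in [17]. Our proof adapts the fixed-point method of Fathi, Gozlan and Prod'homme [18].

*Proof.* **Step 1: A regularized fixed point.** Fix $\epsilon\in(0,1)$, let $\theta=\sqrt{1-\epsilon}$, and put $Q\phi(y)=\mathbb E\phi(\theta y+\sqrt\epsilon Z)$. If $u$ is $\ell$-Lipschitz, then $\log Qe^u$ is $\theta\ell$-Lipschitz. The map $u\mapsto\log Qe^u$ preserves convexity by Hölder's inequality, and concavity by Prékopa's theorem.

Let $\mathcal K$ be the set of convex $R$-Lipschitz functions vanishing at $0$. It is convex, and compact under locally uniform convergence. For $f\in\mathcal K$, define
$$u=\psi-\log Qe^{-f/\epsilon},\qquad \Gamma f=\frac{\epsilon}{1+c\epsilon}\big[\log Qe^u-\log Qe^u(0)\big].$$
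Both functions are convex. The Lipschitz constant of $\Gamma f$ is at most
$$\epsilon\theta\,(R+\theta R/\epsilon)\le\epsilon R+\theta^2R=R .$$
Thus $\Gamma$ maps $\mathcal K$ to itself, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $f_\epsilon$.

**Step 2: The coupling.** Let $\lambda$ be the law of $(Z_1,\theta Z_1+\sqrt\epsilon Z_2)$ for independent standard Gaussian vectors $Z_1,Z_2$. It is symmetric in its two arguments. Consider the measure
$$e^{u(y)-f_\epsilon(w)/\epsilon}\,\lambda(dy,dw).$$
Its first marginal is $e^\psi\nu$, so it is the law of a pair $(Y,W_\epsilon)$. Its second marginal is $e^{-f_\epsilon/\epsilon}(Qe^u)\nu$, which is proportional to $e^{cf_\epsilon}\nu$ by the fixed-point equation.

Given $Y=y$, the density of $W_\epsilon$ is proportional to $e^{-G/\epsilon}$, where $G(w)=f_\epsilon(w)+\frac12\|w-\theta y\|^2$. The minimizer of $G$ is $w^*=\operatorname{prox}_{f_\epsilon}(\theta y)$. Strong convexity and integration by parts give
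$$\mathbb E\big[\|W_\epsilon-w^*\|^2\mid y\big]\le\mathbb E\big[\langle\nabla G(W_\epsilon),W_\epsilon-w^*\rangle\mid y\big]=N\epsilon .$$
Let $\epsilon\to0$ along a subsequence with $f_\epsilon\to f\in\mathcal K$. Then $\operatorname{prox}_{f_\epsilon}(\theta y)\to T(y)$, so $W_\epsilon\to T(Y)$ in law. By dominated convergence, the limit law is $e^{cf}\nu/C$ for a constant $C$.

**Step 3: Part (a).** Nonnegativity of relative entropy gives $D(W')\ge c\,\mathbb Ef(W')-\log C$, with equality for $W$. Add $\frac c2\mathbb E\|W'-Y\|^2$ and use the pointwise inequality
$$f(W')+\tfrac12\|W'-Y\|^2\ge f(W)+\tfrac12\|W-Y\|^2. \tag{4}$$

**Step 4: Part (b).** The Lebesgue densities $p$ of $Y$ and $q$ of $W$ are positive and continuous. Suppose $T$ is differentiable at $y$, and let $\mathcal O$ be a ball shrinking to $y$. Then $\Pr(Y\in\mathcal O)\le\Pr(W\in T(\mathcal O))$, and $T(\mathcal O)$ has volume at most $(\det\nabla T(y)+o(1))\operatorname{vol}(\mathcal O)$. Hence
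$$p(y)\le q(T(y))\det\nabla T(y)$$
almost everywhere. Take logarithms and expectations. ∎

## C Proof of Theorem 1

By Lemma 1, assume that $X$ is finitely supported. Then $Y$ has law $e^\psi\nu$, where
$$\psi(y)=\log\mathbb E\exp\big(\langle y,X\rangle-\tfrac12\|X\|^2\big)$$
is convex and Lipschitz. So Theorem 3 applies. The comparison of a trace with a log-determinant below comes from the transport proof of the logarithmic Sobolev inequality [19].

### C.1 Part (a)

Take $c=0$, so that $W$ is standard Gaussian and $h(W)-h(Y)=-I(1)$. Put $b=e^{-I(1)/N}$. The arithmetic–geometric mean inequality, Jensen's inequality and Theorem 3(b) give
$$\mathbb E\langle W,Z\rangle=\mathbb E\operatorname{tr}\nabla T(Y)\ge Nb\ge N-I(1). \tag{5}$$
The map $g=\mathrm{Id}-bT=(1-b)\mathrm{Id}+b(\mathrm{Id}-T)$ lies in $\mathcal G_1$. Its error is
$$\mathbb E\|Z-bW\|^2\le N(1-b^2).$$

### C.2 Part (b)

Take $c=t/(1-t)$ and $g=L(\mathrm{Id}-T)\in\mathcal G_L$. Since $1-t=1/L$,
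$$g(Y)-X=L(Y_t-W). \tag{6}$$
By Stein's lemma, the inequality $\operatorname{tr}\nabla T\ge N+\log\det\nabla T$, and Theorem 3(b),
$$\tfrac12\mathbb E\|W-Z\|^2\le\tfrac12\mathbb E\|W\|^2-\tfrac N2-h(W)+h(Y)=D(W)+I(1).$$
Also, $Y_t=tY+(1-t)Z$ and $Y-Z=X$, so
$$\|W-Y_t\|^2=t\|W-Y\|^2+(1-t)\|W-Z\|^2-t(1-t)\|X\|^2 .$$
Therefore,
$$\begin{aligned}
\frac L2\,\mathbb E\|W-Y_t\|^2&\le I(1)+D(W)+\frac c2\mathbb E\|W-Y\|^2-\frac{tP}2\\
&\overset{(i)}{\le} I(1)+D(Y_t)+\frac t2\int_t^1\big(P-e(\rho)\big)\,d\rho-\frac{tP}2\\
&\overset{(ii)}{=}\int_t^1\Big(\rho-\frac t2\Big)e(\rho)\,d\rho .
\end{aligned}$$
Here (i) applies Theorem 3(a) to the coupling of Lemma 2. Step (ii) follows from (3), and the terms in $P$ cancel. Multiplying by $2L$ and using (6) proves (b).

### C.3 Part (c) for $L\le1$

For $0<\rho\le1$, apply Theorem 3 with $c=0$ to $Y_\rho$. This gives a standard Gaussian vector $W_\rho=T_\rho(Y_\rho)$. Put
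$$a(\rho)=\mathbb E\langle W_\rho,Y_\rho\rangle,\qquad\beta(\rho)=\mathbb E\langle W_\rho,X\rangle .$$
Since $W_s$ and $W_\rho$ have the same law, taking expectations in (4) gives
$$a(\rho)\ge\mathbb E\langle W_s,Y_\rho\rangle=a(s)+(\rho-s)\beta(s).$$
Thus $a$ is convex and Lipschitz, with $a'=\beta$ almost everywhere. By (5) applied to $\rho X$,
$$a(\rho)-\rho\beta(\rho)\ge N-I(\rho).$$
Hence the derivative of $(a(\rho)-N)/\rho$ is at most $I(\rho)/\rho^2$. Moreover,
$$a(\rho)\le\tfrac12\mathbb E\big(\|W_\rho\|^2+\|Y_\rho\|^2\big)=N+\tfrac12\rho^2P,$$
so this quotient has nonpositive limit superior at $0$. Integrating and using (3),
$$\beta(1)\le a(1)-N+I(1)\le\int_0^1\frac{I(\rho)}{\rho^2}\,d\rho+I(1)=\int_0^1e(\rho)\,d\rho .$$
Take $g=L(\mathrm{Id}-T_1)$. Since $t\le0$, (5) and (6) bound its error by
$$L^2\big[2I(1)+2|t|\beta(1)+t^2P\big]\le2L^2\int_t^1(\rho-t)\,e(\rho_+)\,d\rho .$$

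### C.4 Part (c) for independent components and $L>1$

Denoising each component separately reduces the claim to $N=1$. Now let $T_\rho$ be the inverse of the flow in Lemma 2 from time $t$ to time $\rho$. Then $T_t=\mathrm{Id}$ and $\partial_\rho T_\rho=-m_\rho T_\rho'$. Since $m_\rho'\ge0$, we have $0<T'_\rho\le1$. With all functions evaluated at $Y_\rho$,
$$\begin{aligned}
\frac d{d\rho}\,\frac12\mathbb E(T_\rho-Y_t)^2&=\mathbb E\big[(T_\rho-Y_\rho+(\rho-t)X)\,T_\rho'\,(X-m_\rho)\big]\\
&=(\rho-t)\,\mathbb E\big[T'_\rho\operatorname{Var}(X\mid Y_\rho)\big]\le(\rho-t)\,e(\rho).
\end{aligned}$$
Integrate over $[t,1]$ and apply (6) to $g=L(\mathrm{Id}-T_1)\in\mathcal G_L$. ∎

## D Proofs of Proposition 1 and the Corollaries

### D.1 Proposition 1

The scaling is the classical sparse limit of [20]. Replacing $g_i(r)$ by $\mathbb E[g_i(r)\mid r_i]$ increases neither the Lipschitz constant nor the error. So we may take $N=1$ and write $r=x^0+\sigma Z$, with $\sigma=\gamma^{-1/2}$.

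**Upper bound on the MMSE.** Fix $\eta>0$, and let $d$ be the smallest gap among $0$ and the values of $\xi$. Consider the estimator that outputs $0$ if $r<(1+\eta)\sigma\zeta$, and the nearest atom otherwise. Its squared error is always $O(\zeta^2)$.

If $x^0=0$, a mistake requires $Z\ge\zeta u$, where $u=\max(1+\eta,d/(2\sigma))$. Since $\gamma\le4u^2/d^2$, this case contributes $O(u^2e^{-\zeta^2(u^2-1)/2})=o(1)$ to $\gamma\mathcal E/n$, uniformly in $\gamma$.

If $x^0=\zeta s$ with $s>0$, put $d'=\eta d/(1+2\eta)$. On the event $\sigma|Z|<d'\zeta$, the output is correct when $s>(1+2\eta)\sigma$. For smaller $s$, it is either correct or zero. The complementary event contributes $O(\gamma e^{-d'^2\zeta^2\gamma/2})=O(\zeta^{-2})$. Hence, uniformly in $\gamma$,
$$\gamma\,\mathrm{mmse}(\gamma)/n\le\gamma F\big(\gamma/(1+2\eta)^2\big)+o(1). \tag{7}$$
Since also $\mathrm{mmse}/n\le F(0)$, it follows that $\limsup B_L/n\le F_L$.

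**Lower bound for Lipschitz denoisers.** Let $g$ be $L$-Lipschitz with error $O(n)$, and fix $b\in(0,1)$. The event $\{x^0=0,\ b\zeta-1\le Z\le b\zeta\}$ has probability much larger than $n$. So $|g|\le1$ somewhere on the corresponding interval, and $g(\sigma b\zeta)=O(1)$. Therefore,
$$g(\zeta s+\sigma Z)\le L\zeta|s-\sigma b|+L\sigma|Z|+O(1).$$
The error given $x^0=\zeta s$ is thus at least $\zeta^2[(s-L|s-\sigma b|)_+^2-o(1)]$. For each $s$, let $b\uparrow\min(1,s/\sigma)$. This gives
$$\liminf\mathrm{mse}_L(\gamma)/n\ge\mathbb E\big(\xi-L(\xi-\sigma)_+\big)_+^2=F_L(\gamma),$$
where the equality follows by evaluating the integral that defines $F_L$.

Theorem 1(c) gives $\mathrm{mse}_L\le B_L$, so both limits equal $F_L$. The case $L=1$ says that $\int_0^\gamma\mathrm{mmse}/n\to\int_0^\gamma F$ for every $\gamma$. Monotonicity then gives convergence at the continuity points of $F$. ∎

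### D.2 Corollary 1

Since $\mathrm{mmse}$ is nonincreasing with values in $[0,v]$,
$$\int_0^\infty\big[\mathrm{mmse}(\rho^2\gamma)-\mathrm{mmse}(\gamma)\big]\frac{d\gamma}\gamma\le2v\log\frac1\rho .$$
The upper bound follows from Theorem 1(b) and the identity
$$2L\int_t^1(2\rho-t)\log\frac1\rho\,d\rho=2L\int_t^1(\rho-t)\,d\rho=\frac1L .$$
For the priors of Proposition 1, Fatou's lemma shows that the integral divided by $v$ has limit inferior at least
$$4L^2\int_t^1(\rho-t)\log\frac1\rho\,d\rho=2L^2\int_t^1\frac{(\rho-t)^2}{\rho}\,d\rho .$$
This equals $1$ for $L=1$ and is always at least $2/(3L)$. ∎

### D.3 Corollary 2

Let $b(x)$ be the claimed bound, and take a finite set of signals on which $b$ is finite. Consider the vectors that dominate the error vector of some $g\in\mathcal G_L$ on this set. They form a convex set, which is closed by the compactness argument in Lemma 1.

If $b$ were outside this set, a separating hyperplane would give a prior under which every $g\in\mathcal G_L$ has error greater than $\mathbb Eb(x^0)$. But $\mathbb Eb(x^0)\ge\overline B_L(\gamma)$, so this contradicts Theorem 1(b).

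For each $x$ with $b(x)<\infty$, the maps in $\mathcal G_L$ that meet the bound at $x$ form a compact set. We have shown that all finite intersections of these sets are nonempty. Hence so is the full intersection. ∎

## E Proof of Theorem 2

### E.1 Reduction of the VAMP recursion

We first record the invariance that underlies the divergence-free denoisers of [3]. Let $g_\beta=(1-\beta)\mathrm{Id}+\beta g$ and $s=\frac1N\mathbb E\|r-g(r)\|^2$. By Stein's lemma,
$$\mathcal E(g_\beta,\gamma)=\tau-2\beta(1-\alpha)\tau+\beta^2s .$$
Substituting the case $\beta=1$ in (2) gives
$$\frac{\tau^+_{\rm VAMP}}\tau=\frac{1-\delta}\delta\cdot\frac{\chi}{1-\chi},\qquad \chi(g):=1-\frac{(1-\alpha)^2\tau}{s}=\min_{\beta\in\mathbb R}\gamma\,\mathcal E(g_\beta,\gamma). \tag{8}$$
So the variance decreases exactly when $\chi<\delta$. Also, $\chi(g_\beta)=\chi(g)$ for $\beta\ne0$, and
$$\gamma\,\mathrm{mmse}(\gamma)\le\chi(g)\le\gamma\,\mathcal E(g,\gamma).$$
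Stein's lemma and Cauchy–Schwarz give $\alpha^2\le\gamma\mathcal E$. Hence, if $\gamma\mathcal E(g,\gamma)<\delta$ and $0<\beta\le\frac12$,
$$\beta(1-\sqrt\delta)\le1-\alpha(g_\beta,\gamma)\le\tfrac12(1+\sqrt\delta). \tag{9}$$
In particular, $g_\beta$ is admissible for VAMP. This proves $\delta_\infty\le\delta_L^{\rm VAMP}\le\delta_L^{\rm AMP}$.

### E.2 Parts (a)–(c)

**Part (a).** Insert $\mathrm{mmse}(\rho^2\gamma)\le\delta_\infty/(\rho^2\gamma)$ in Theorem 1(b) and (c). The resulting integrals are $\overline\Lambda(L)$ and $\Lambda(L)$.

For the priors of Proposition 1, (7) gives $\limsup\delta_\infty/n\le\sup_\gamma\gamma F(\gamma)$, while $\liminf\delta_L^{\rm AMP}/n\ge F_L(1)$. Choose $F$ proportional to a step function that lies below $1/\gamma$ everywhere and approximates it uniformly on $[t^2,1]$. The ratio of these two bounds then approaches $\Lambda(L)$.

**Part (b).** Since $\overline\Lambda(K)\to1$ as $K\to\infty$, choose $K>1$ with $\overline\Lambda(K)\delta_0<\delta$. For every $\gamma$, Theorem 1(b) gives $g\in\mathcal G_K$ with $\gamma\mathcal E\le\overline\Lambda(K)\delta_0$. With $\beta=\min\big(\frac12,\frac{L-1}{K-1}\big)$, the map $g_\beta$ is $L$-Lipschitz. Equations (8) and (9) give the claims.

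**Part (c).** The bound follows from Theorem 1(a) and $\mathcal I(\gamma)\le H$.

For sharpness we use the MMSE behavior of good codes, as in [21]. Let $\gamma_0=e^{2H}-1$ and $0<d<1-e^{-2H}=\gamma_0/(1+\gamma_0)$. For $\gamma_1>\gamma_0$ close enough to $\gamma_0$,
$$\int_0^{\gamma_1}\min\Big(\frac1{1+\gamma},\frac d\gamma\Big)\,d\gamma<2H. \tag{10}$$
By the Gaussian channel coding theorem and Fano's inequality, there are codes with $\lfloor e^{NH}\rfloor$ words of squared norm at most $N$ whose uniform priors satisfy $\mathcal I(\gamma_1)\to H$. Linear estimation gives $\mathrm{mmse}(\gamma)\le1/(1+\gamma)$. If $\delta_\infty\le d$, the I-MMSE relation bounds $2\mathcal I(\gamma_1)$ by the left side of (10). Thus $\delta_\infty>d$ for all large $N$.

### E.3 Part (d)

Let each component be distributed as $x=\sum_{j\ge1}4^{-j}b_j$, with i.i.d. Bernoulli$(\kappa)$ digits $b_j$. This law is bounded and has no atoms.

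**The benchmark is small.** Fix $K>0$ and a noise level $\sigma$. Split $x=x'+x''$, where $x'$ contains the terms with $4^{-j}\ge K\sigma$. The values of $x'$ are separated by at least $2K\sigma/3$, and $\mathbb Ex''^2\le2\kappa K^2\sigma^2$.

Let $\hat x$ be the value of $x'$ nearest to $r$, and put $\Delta=x''+\sigma Z$. Then
$$|\hat x-x|\le x''+2|\Delta|\,\mathbf 1\{|\Delta|\ge K\sigma/3\}\le5x''+4\sigma|Z|\,\mathbf 1\{|Z|\ge K/6\}.$$
Hence
$$\delta_\infty\le100\kappa K^2+32\,\mathbb E[Z^2;\ |Z|\ge K/6].$$
This is below $\epsilon$ if we take $K$ large and then $\kappa$ small.

**Nonexpansive denoisers fail.** We use the density quantile method of [22], in the normalization of Appendix A. Let $p$ and $\Psi$ be the density and distribution function of one component of $Y$. Let $\varphi$ and $\Phi$ be their standard Gaussian counterparts.

The function $U=\varphi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $p\le U(\Psi)$. Since the prior has no atoms, $\eta=\sup p\to0$ as $\gamma\to\infty$. With $V=\min(U,\eta)$, we have $p\le V(\Psi)$ and
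$$\omega^2:=\int_0^1V'(u)^2\,du=\int_{\{\varphi<\eta\}}z^2\varphi(z)\,dz\to0 .$$

Let $g$ be any nonexpansive map and put $S=\mathrm{Id}-g$. Let $s_i(y)$ be the conditional expectation of $S_i(Y)$ given that the $i$-th component of $Y$ equals $y$. Then $s_i$ is Lipschitz and nondecreasing. Integration by parts and Cauchy–Schwarz give
$$0\le\mathbb E\,\partial_iS_i(Y)=\int s_i'\,p\le\int s_i'\,V(\Psi)=-\int s_i\,V'(\Psi)\,p\le\omega\,\big(\mathbb ES_i(Y)^2\big)^{1/2}.$$
The boundary terms vanish because the prior is bounded.

Averaging over $i$ gives $(1-\alpha)^2\le\omega^2\,\mathbb E\|S(Y)\|^2/N$. By (8), $\chi(g)\ge1-\omega^2$ for every admissible nonexpansive $g$. Letting $\gamma\to\infty$ shows that $\delta_1^{\rm VAMP}=1$. ∎
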